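\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bin}{\{0,1\}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hyb}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Flip}{\mathsf{Flip}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Tag}{\mathsf{Tag}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\fool}{\mathsf{fool}}

\title{Exponential and Optimal Gaps for Robust Classification\\ under an Uncertain Metric}
\author{Claude}
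\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is usually trained to resist perturbations that are small in one metric, although the attacker may use another. D\"ottling, Grosse, Backes and Molloy showed under cryptographic assumptions that this uncertainty can increase the required model size by a factor of $n/2$, where $n$ is the number of features.
We show that for the same class of metrics the factor can be exponential in $n$, and that no assumption is needed. In our learning problem, $O(\lambda+\log (nN))$ bits give perfect robustness in a known metric, and $N$ bits give perfect robustness in all metrics at once. Every classifier with $N-O(\lambda+\log N)$ bits is fooled, up to error $2^{-\lambda}$, by one efficient attack that makes no queries. A second construction determines the worst-case factor: for a class of $m$ metrics it is $(1-o(1))m$. Keeping a separate model for each metric can thus be optimal, even when there are exponentially many.
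\end{abstract}

\section{Introduction}

An evasion attack takes an instance of one class and changes it slightly, so that a classifier assigns it to the other class. A theory of such attacks has to say which changes are slight, and it normally does so by fixing a metric and a budget. Known obstacles to robust classification, whether in running time~\cite{BLPR19,DNV19} or in model size~\cite{GJMMW22}, mostly concern a metric that the learner knows.

\paragraph{Uncertain Metrics}
D\"ottling, Grosse, Backes and Molloy~\cite{DGBM20} considered a learner that only knows a class containing the target metric. Their problem has $n$ features, and each of their metrics protects some majority of the features. A model of $\ell$ bits is robust in a known metric, and a model of $n\ell$ bits is robust in all of them. Assuming DDH or LWE, an adversary that queries an efficient classifier with fewer than $n\ell/2$ bits can find a metric in which to \emph{fool} it. This is a strong form of failure: the classifier gives the wrong answer on perturbed instances about as often as it gives the right answer on clean ones. In particular, it cannot detect the attack. We call the ratio between the size needed to avoid being fooled and the size that suffices for a known metric the \emph{gap}.

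\paragraph{The Linear Gap}
In~\cite{DGBM20} every feature is an encryption of the class under its own large key. Each additional key requires an additional ciphertext, so this design cannot give a gap larger than the length of an instance. Yet the class contains about $2^n/\sqrt n$ metrics, and the obvious general defense stores a model for each of them. This leaves an exponential range of possible answers to the following question.
\begin{center}
\emph{How much model size can uncertainty about the metric cost,\\ and does the cost depend on computational hardness?}
\end{center}

\subsection{Our Contributions}

We answer both parts, using the learning model and the metrics of~\cite{DGBM20}. For $T\subseteq[n]$, the metric $\Delta_T$ lets the adversary change exactly the features outside $T$. The full class consists of all $\Delta_T$ with $|T|=t$, where $n/2<t<n$. A classifier is \emph{perfectly robust} if it is correct on every permitted perturbation of every sample.

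\begin{theorem}[Informal]\label{thm:main}
Let $\lambda$ and $N$ be integers. There is $w=\Theta(\lambda+\log N)$ such that, whenever $N\ge 10w$ and $n/2<t\le n-2w$, there is a binary learning problem with the following properties.
\begin{enumerate}
\item A sample consists of $n$ features of $O(w)$ bits each.
\item If the learner knows the metric, $O(w+\log n)$ bits suffice for perfect robustness.
\item A model of $N$ bits is perfectly robust in all metrics of the class simultaneously.
\item One efficient adversary fools every classifier with a model of at most $N-9w$ bits, up to error $2^{-\lambda}$. It picks its metric at random and uses no keys, training data or queries.
\end{enumerate}
The algorithms in items 2 and 3 run in time polynomial in $n$ and $N$. Item 4 is unconditional and holds for computationally unbounded learners and classifiers.
\end{theorem}

For $t=\lfloor n/2\rfloor+1$ we may take both $\lambda$ and $\log N$ to be a small constant multiple of $n$. Samples then have $O(n^2)$ bits, a known metric costs $O(n)$ bits, and an unknown metric costs $2^{\Omega(n)}$ bits. If all algorithms are to run in time polynomial in $\lambda$, we may take $n=\Theta(\lambda)$ and let $N$ be an arbitrarily large polynomial. The table compares the two results for $N=n\ell$ and $\log N=O(\lambda)$.

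\begin{center}
\begin{tabular}{lll}
\toprule
 & \cite{DGBM20} & Theorem~\ref{thm:main}\\
\midrule
Assumption & DDH or LWE & none\\
Model for a known metric & $\ell=N/n$ & $O(\lambda)$\\
Model for all metrics & $N$ & $N$\\
Models that are fooled & below $N/2$ & below $N-O(\lambda)$\\
Classifiers that are fooled & efficient & all\\
Choice of the metric & by querying the classifier & at random\\
Error in fooling & inverse polynomial & $2^{-\lambda}$\\
\bottomrule
\end{tabular}
\end{center}

With $m$ metrics the gap is essentially at most $m$, since one can run the $m$ perfectly robust classifiers and reject when they disagree. Our second result matches this bound, including its leading constant.

\begin{theorem}[Informal]\label{thm:opt}
Let $n/2<t<n$, let $\T$ be any family of $m$ subsets of $[n]$ of size $t$, and let $\gamma\in(0,1)$. For every $\ell\ge\mathrm{poly}(n,\lambda,1/\gamma)$ there is a binary learning problem with the following properties.
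\begin{enumerate}
\item Samples have $\mathrm{poly}(n,\lambda,\log\ell,1/\gamma)$ bits.
\item For a known $T\in\T$, a model of $\ell+n$ bits is perfectly robust in $\Delta_T$.
\item A model of $m\ell$ bits is perfectly robust in all $\Delta_T$ with $T\in\T$.
\item Every classifier with a model of at most $(1-\gamma)m\ell$ bits is fooled, up to error $\gamma$, in some $\Delta_T$ with $T\in\T$. Samples and queries suffice to find $T$.
\end{enumerate}
No assumption is used, and all algorithms run in time polynomial in $m\ell$.
\end{theorem}

For the full class, this replaces the factor $n/2$ of~\cite{DGBM20} by the optimal $(1-o(1))\binom nt$.

\paragraph{Perspective}
The cost of an uncertain metric is information-theoretic, and in the worst case it is governed by the number of metrics. As in the formal model of~\cite{DGBM20}, our classifier receives a model and an instance, and is not told which metric the attacker used. This matters. If the metric is disclosed at test time, an unbounded classifier can work from stored samples, and for constant error the gap is at most linear in the sample length. We also show that a gap of about $n/2$ persists unconditionally in that setting (Appendix~\ref{app:disclosed}).

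\section{Technical Outline}

This section explains the ideas. Formal statements and complete proofs are in the Appendix.

\paragraph{The Learning Model}
Our problems are indexed by a random key $K\in\bin^N$. Following~\cite{DGBM20}, each sample carries one evaluation of a polynomial whose coefficients are $K$. The learner can therefore recover $K$, and the only question is how much about $K$ it must pass on to the classifier.

\paragraph{Weighted Hamming Metrics}
For instances with $n$ features, let
\[
\Delta_T(x,x')=\sum_{i\in T}1_{x_i\ne x'_i}+\frac1n\sum_{i\notin T}1_{x_i\ne x'_i}.
\]
A perturbation is permitted if its distance is less than $1$. For nonempty $T$ this means precisely that $x'_T=x_T$.

\paragraph{The Basic Construction}
We must defeat a classifier that consults many sets $T$ and raises an alarm when one of them dissents. To do so, we put a dissenting set into every clean sample. We share the class $b$ among the features so that every set of size $t$ reads $b$, except for one random set $D$, the \emph{decoy}, which reads $1-b$. A potential decoy cannot tell from its own shares whether it was chosen.

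Now let the adversary pick a random potential decoy $T$. Almost certainly $T\ne D$, so $T$ reads $b$. But the shares in $T$ are equally consistent with a sample of class $1-b$ whose decoy is $T$. The adversary rewrites the other features to complete such a sample. Its output has almost the distribution of a clean sample of class $1-b$.

\paragraph{The Full Construction}
Two things are missing. The classifier for a known $T$ errs when $T$ is the decoy, and no classifier is yet robust in all metrics. For the first, we add to every feature a tag $P_K(D)$, where $P_K$ is injective. The classifier for $T$ stores the single value $P_K(T)$ and negates its answer when it sees this tag. For the second, we add the class masked by a bit extracted from $K$.

These additions must not expose the attack, which changes the decoy and leaves the old tag in place. We take $P_K$ to be a two-round Feistel network with a strong extractor as its round function. If $K$ retains just $O(w)$ bits of min-entropy, the pair $(D,P_K(D))$ is close to a pair of independent uniform strings. So one tag is cheap to store, while checking a random tag requires almost all of $K$.

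\paragraph{Reaching the Optimal Gap}
For Theorem~\ref{thm:opt} every metric gets an independent key $K_T$. A sample has several slots. Most are blank, and the others contain a decoy $D$ with a tag computed from $K_D$. The adversary inserts $T$ as the decoy of a blank slot. A model of $(1-\gamma)m\ell$ bits cannot check tags for an $\Omega(\gamma)$ fraction of the keys. Clean samples already contain a binomially distributed number of decoys from this fraction, and one more is hard to notice. The number of slots depends only on $\gamma$, which keeps the samples short.

\section{Related Work}

The closest work is~\cite{DGBM20}, from which we take the question, the metrics, the notion of fooling and the use of polynomial evaluations to make the key learnable. Garg et al.~\cite{GJMMW22} later obtained arbitrary polynomial separations in model size from one-way functions. They fix one Hamming metric and compare efficient with unbounded learners or attackers. Their second construction includes an error-protected copy of the label, masked by a bit extracted from a long key. We use this idea for our large classifier. Extractors are a standard tool against bounded storage~\cite{Lu04,Vad04}. Short individual keys derived from an incompressible master key appear, with computational security, in identity-based encryption~\cite{DGSW22}.

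Tram\`er and Boneh~\cite{TB19} prove trade-offs in accuracy between perturbation types. Our problems have no such trade-off, as a large model is perfectly robust in every metric. Montasser, Hanneke and Srebro~\cite{MHS21} study unknown perturbation sets in terms of samples and calls to an attack oracle, rather than model size.

Decoy sharing is an instance of distribution design~\cite{BGIK16}. We build it from Kilian's randomization of group products~\cite{Kil88,FKN94}. One version also uses a device from ad hoc private simultaneous messages~\cite{BGIK16,BIK17}, in which a value belonging to one party is shared among the others. Feistel networks are a classical way to turn functions into permutations~\cite{LR88}. Lemma~\ref{lem:dense} is a simple case of the density-restoring argument of~\cite{GLMWZ16}. Hiding one item among a binomial number of similar ones is familiar from privacy amplification by shuffling~\cite{FMT21}.

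\section{Conclusion}

Without any computational assumption, an uncertain metric can force a model to be exponentially larger than a known metric does. For the metrics of~\cite{DGBM20}, the worst-case cost of avoiding being fooled is asymptotically that of one model per metric. Our problems are artificial, and we make no claim that natural data behave in this way. We also leave open whether the optimal leading constant of Theorem~\ref{thm:opt} can be combined with the negligible error of Theorem~\ref{thm:main} while keeping the samples short.

\appendix

\section{Overview}

\textbf{B - Extractors and Decoy Sharing.} We state the extractor we use, prove two entropy lemmas, and construct two sharing schemes.

\textbf{C - PAC-Learning with an Exponential Gap.} We fix the learning model and prove Theorem~\ref{thm:main}.

\textbf{D - The Optimal Gap.} We prove the general upper bound and Theorem~\ref{thm:opt}.

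\textbf{E - Disclosing the Metric at Test Time.} We treat classifiers that are told the attacker's metric.

\medskip
Throughout, $n/2<t<n$, and a \emph{$t$-set} is a subset of $[n]$ of size $t$. Logarithms are binary. We write $X\approx_\epsilon Y$ if the statistical distance of $X$ and $Y$ is at most $\epsilon$. A random variable has min-entropy at least $\beta$ if each value has probability at most $2^{-\beta}$.

\section{Extractors and Decoy Sharing}

\subsection{Extractors}

The following is the strong form of the extractor in~\cite[Theorem 1.5]{GUV09}, with its seed padded and its output truncated to $w$ bits.

\begin{theorem}[\cite{GUV09}]\label{thm:guv}
There is a constant $c_0\ge2$ with the following property. Let $\epsilon\in(0,1/2]$, let $w=\lceil c_0\log(N/\epsilon)\rceil$, and suppose $N\ge4w$. There is a polynomial-time function $\Ext:\bin^N\times\bin^w\to\bin^w$ such that $(s,\Ext(X,s))$ is $\epsilon$-close to uniform whenever $X$ has min-entropy at least $4w$ and $s$ is uniform and independent of $X$.
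\end{theorem}

Each construction below specifies $N$ and $\epsilon$, which determine $w$ and $\Ext$. Keys shorter than $N$ bits are padded with zeros. We write $e(X,s)$ for the first bit of $\Ext(X,s)$.

\begin{lemma}\label{lem:leak}
Let $X$ have min-entropy at least $5w+j$. Let $R$ be independent of $X$, let $Z$ be any $j$-bit random variable, and let $s$ be uniform and independent of $(X,R,Z)$. Then, for an independent uniform $W\in\bin^w$,
\[
(R,Z,s,\Ext(X,s))\approx_{2\epsilon}(R,Z,s,W).
\]
In particular, $(R,Z,s,e(X,s))\approx_{4\epsilon}(R,Z,s,1\oplus e(X,s))$.
\end{lemma}

\begin{proof}
Fix $R$, which does not affect the distribution of $X$. The values of $Z$ with conditional probability below $\epsilon2^{-j}$ have total probability at most $\epsilon$. Given any other value, $X$ has min-entropy at least $5w-\log(1/\epsilon)\ge4w$, and Theorem~\ref{thm:guv} applies. For the last claim, both sides are $2\epsilon$-close to $(R,Z,s)$ followed by a uniform bit.
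\end{proof}

\begin{lemma}\label{lem:dense}
Let $B\subseteq(\bin^\ell)^m$ be nonempty and let $\beta>0$. There are a nonempty $B'\subseteq B$ and a set $U\subseteq[m]$ with $|U|\ell\ge\log|B|-\beta m$ such that, for $K$ uniform on $B'$, each $K_i$ with $i\in U$ has min-entropy at least $\beta$.
\end{lemma}

\begin{proof}
Start with $B'=B$ and $U=[m]$. While some coordinate $i\in U$ takes one value on more than a $2^{-\beta}$ fraction of $B'$, restrict $B'$ to that value and remove $i$ from $U$. At termination the entropy condition holds, and $2^{-\beta m}|B|\le|B'|\le2^{\ell|U|}$.
\end{proof}

\subsection{Decoy Sharing}

\begin{definition}\label{def:decoy}
Let $\D$ be a family of $t$-sets, possibly together with $\emptyset$. A \emph{decoy sharing} for $\D$ consists of a randomized algorithm $\Share(b,D)$, which maps $b\in\bin$ and $D\in\D$ to $y=(y_1,\dots,y_n)$, and deterministic algorithms $\Read_T$ and $\Flip_T$. All run in time polynomial in $n$ and satisfy the following.
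\begin{itemize}
\item \textbf{Reading}: For every $t$-set $T$ and every output $y$ of $\Share(b,D)$, we have $\Read_T(y_T)=b\oplus1_{T=D}$.
\item \textbf{Flipping}: For every $t$-set $T\in\D$ and every output $y$ of $\Share$, the vector $\Flip_T(y)$ agrees with $y$ on $T$. If $D\ne T$, then $\Flip_T(\Share(b,D))$ is distributed exactly as $\Share(1-b,T)$.
\end{itemize}
\end{definition}

We first solve a version in which a reader selects one entry from each of $k$ pairs. Let $q=k+1$. For $\sigma\in\mathbb Z_q$ and $\varphi:\mathbb Z_q\to\bin$, let $[\sigma,\varphi]$ be the permutation $(p,c)\mapsto(p+\sigma,c\oplus\varphi(p))$ of $\mathbb Z_q\times\bin$. These permutations form a group $G$, with
\[
[\sigma',\varphi']\,[\sigma,\varphi]=[\sigma+\sigma',\ \varphi\oplus\varphi'(\cdot+\sigma)].
\]
An element of $G$ takes $O(k)$ bits. Let $S=[1,0]$, and let $\chi:\mathbb Z_q\to\bin$ be the indicator of $0$. If $g_k\cdots g_1=[\sigma,\varphi]$, we call $\varphi(0)$ the \emph{value} of the tuple $(g_1,\dots,g_k)$.

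\begin{description}
\item[Table $\Tab(b,v)$, for $b\in\bin$ and $v\in\bin^k$:]\hfill
\begin{itemize}
\item Choose $\sigma\in\mathbb Z_q$ and $r_1,\dots,r_{k-1}\in G$ uniformly, and $\varphi$ uniformly subject to $\varphi(0)=b$.
\item Set $r_0=[0,\varphi]$ and $r_k=[\sigma,\chi]$.
\item Output $L_{j,a}=r_j\,S^{a\oplus v_j}\,r_{j-1}^{-1}$ for all $j\in[k]$ and $a\in\bin$.
\end{itemize}
\end{description}
For $v'\in\bin^k$, write $L(v')=(L_{1,v'_1},\dots,L_{k,v'_k})$.

\begin{lemma}\label{lem:table}
Let $L\gets\Tab(b,v)$ and $v'\in\bin^k$. Then $L(v')$ has value $b\oplus1_{v'=v}$. From $v'$ and $L(v')$ one can efficiently and deterministically compute a table $L'$ with $L'(v')=L(v')$ which, if $v'\ne v$, is distributed as $\Tab(1-b,v')$.
\end{lemma}

\begin{proof}
Let $d$ be the Hamming distance of $v$ and $v'$. Since $r_0^{-1}=r_0$, the product telescopes to
\begin{equation}\label{eq:prod}
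L_{k,v'_k}\cdots L_{1,v'_1}=r_kS^dr_0=[\sigma+d,\ \varphi\oplus\chi(\cdot+d)].
\end{equation}
The value is $b\oplus\chi(d)$, which is $b\oplus1_{v'=v}$ because $0\le d<q$.

For fixed $b,v,v'$, the map $(\sigma,\varphi,r_1,\dots,r_{k-1})\mapsto L(v')$ is a bijection onto the tuples with this value, and its inverse is efficient. Indeed, given such a tuple, \eqref{eq:prod} determines $\sigma$ and a function $\varphi$ with $\varphi(0)=b$. The first $k-1$ entries then determine $r_1,\dots,r_{k-1}$ in turn, and the last entry is correct because the product is.

Let $c$ be the value of $L(v')$. Invert the bijection for the parameters $(1-c,v',v')$, whose range is the set of tuples of value $c$. Let $L'$ be the output of $\Tab(1-c,v')$ on the resulting random choices. Then $L'(v')=L(v')$. If $v'\ne v$, then $c=b$ and $L(v')$ is uniform among the tuples of value $b$. The recovered choices are therefore uniform, as required.
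\end{proof}

Our first scheme has short shares. Given $1\le k\le n-t$, fix a partition of $[n]$ into a set $F$ of size $2t-n\ge1$ and nonempty blocks $I_{j,a}$, for $j\in[k]$ and $a\in\bin$, with $|I_{j,0}|=|I_{j,1}|$. The sets
\[
T_v=F\cup I_{1,v_1}\cup\dots\cup I_{k,v_k},\qquad v\in\bin^k,
\]
are distinct $t$-sets.

\begin{lemma}\label{lem:short}
There is a decoy sharing for $\{T_v:v\in\bin^k\}$ with shares of $O(k)$ bits. For every $t$-set $T$, the algorithm $\Read_T$ is specified by $O(k+\log n)$ bits.
\end{lemma}

\begin{proof}
$\Share(b,T_v)$ draws $L\gets\Tab(b,v)$. Independently for each $j$, it draws bits $\rho_{j,0},\rho_{j,1}$ uniformly subject to $\rho_{j,0}\oplus\rho_{j,1}=b$. Every share in $I_{j,a}$ is $(L_{j,a},\rho_{j,a})$, and the shares in $F$ are constant.

Suppose $T$ meets both $I_{j,0}$ and $I_{j,1}$ for some $j$. Then $T$ is not of the form $T_{v'}$, and $\Read_T$ outputs $\rho_{j,0}\oplus\rho_{j,1}=b$. It is specified by two indices. Otherwise $T$ is contained in some $T_{v'}$, and hence equal to it. In this case $\Read_T$ outputs the value of $L(v')$, and it is specified by $v'$.

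$\Flip_{T_{v'}}$ computes the value $c$ of $L(v')$ and replaces $L$ by the table $L'$ of Lemma~\ref{lem:table}. It keeps each $\rho_{j,v'_j}$ and sets the other bit of the pair to $\rho_{j,v'_j}\oplus1\oplus c$. No share in $T_{v'}$ changes. If $v'\ne v$, then $c=b$. The kept bits are uniform and independent of $L$, so the result is distributed as $\Share(1-b,T_{v'})$.
\end{proof}

In the second scheme every $t$-set can be the decoy.

\begin{lemma}\label{lem:full}
There is a decoy sharing for the family consisting of all $t$-sets and $\emptyset$, with shares of $O(n^2)$ bits.
\end{lemma}

\begin{proof}
Take $k=n$ and identify sets with their indicator vectors. Encode the elements of $G$ in a binary field of size $2^{O(n)}$, and fix distinct nonzero field elements $\alpha_1,\dots,\alpha_n$. The algorithm $\Share(b,D)$ draws $L\gets\Tab(b,D)$. As in Shamir's scheme~\cite{Sha79}, it draws for each $j$ a uniform polynomial $p_j$ of degree less than $t$ with $p_j(0)=L_{j,0}$. It sets
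\[
y_i=\big(L_{i,1},\ (p_j(\alpha_i))_{j\ne i}\big).
\]
A $t$-set $T$ holds $L_{j,1}$ for $j\in T$. For $j\notin T$ it holds $t$ values of $p_j$, which give $L_{j,0}$. Thus $\Read_T$ can compute $L(T)$ and output its value.

$\Flip_T$ computes $L'$ by Lemma~\ref{lem:table}. For $j\notin T$ it sets $p'_j=p_j$; here $L'_{j,0}=L_{j,0}$. For $j\in T$ it takes the unique $p'_j$ of degree less than $t$ that has $p'_j(0)=L'_{j,0}$ and agrees with $p_j$ at the $t-1$ points $\alpha_i$ with $i\in T\setminus\{j\}$. It outputs the shares defined by $L'$ and the $p'_j$. The shares in $T$ are unchanged.

Any $t-1$ values of $p_j$ at nonzero points are uniform given $L$. So, given $L$, the polynomials $p'_j$ are independent and uniform subject to $p'_j(0)=L'_{j,0}$. Together with Lemma~\ref{lem:table}, this proves the flipping property.
\end{proof}

\section{PAC-Learning with an Exponential Gap}

\subsection{Robust Learning}

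A learning problem has a uniform key $K\in\bin^N$ and a sampler $\Samp_K(b)$ for each class $b\in\bin$. The learner receives labeled samples and outputs a bit string $h$, the model. A classifier $\C$ is a possibly randomized map, fixed independently of $K$, which sends $(h,x)$ to $\C_h(x)\in\{0,1,\bot\}$. The output $\bot$ means rejection.

We call $\C_h$ \emph{perfectly robust in $\Delta$} if it always outputs $b$ on every $x'$ with $\Delta(x,x')<1$, for both $b$ and every $x$ in the support of $\Samp_K(b)$. For uniform $b$ and $x\gets\Samp_K(b)$, define
\[
\acc_K(\C_h)=\Pr[\C_h(x)=b],\qquad \fool_K(\C_h,\A)=\Pr[\C_h(\A(x))=1-b].
\]
The adversary $\A$ \emph{fools $\C_h$ up to error $\gamma$} if $\fool_K(\C_h,\A)\ge\acc_K(\C_h)-\gamma$. Our lower bounds show that, for almost every key, \emph{all} short models are fooled. They therefore apply to every learner, including one that is given $K$.

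\subsection{Learning the Key}

Identify $\bin^w$ with $\F_{2^w}$. Let $f_K$ be the polynomial whose $\lceil N/w\rceil$ coefficients are the blocks of $K$. The \emph{record} of class $b$ is
\[
\Rec_K(b)=\big(s,\ b\oplus e(K,s),\ z,\ f_K(z)\big),
\]
where $s,z\in\bin^w$ are independent and uniform. Among $\lceil N/w\rceil$ independent records, the points $z$ are distinct except with probability $N^22^{-w}\le\epsilon$. In that case interpolation gives $K$. We always have $\epsilon\le2^{-\lambda}$, so we describe our learners as if they were given $K$. For every key, they succeed from $\lceil N/w\rceil$ samples with probability at least $1-2^{-\lambda}$.

\subsection{Definition of the Learning Task}

Set $\epsilon=2^{-\lambda-4}$, so that $w=\Theta(\lambda+\log N)$. Assume $N\ge10w$ and $t\le n-2w$. We use the sharing of Lemma~\ref{lem:short} with $k=2w$. For $v=(v^L,v^R)\in\bin^w\times\bin^w$, define $P_K(v)=(u^L,u^R)$ by
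\[
u^L=v^L\oplus\Ext(K,v^R),\qquad u^R=v^R\oplus\Ext(K,u^L).
\]
This is a permutation for every $K$, since from $u$ one can solve first for $v^R$ and then for $v^L$.

\begin{description}
\item[Sampler $\Samp_K(b)$:]\hfill
\begin{itemize}
\item Choose $v\in\bin^{2w}$ uniformly and draw $y\gets\Share(b,T_v)$.
\item Form the header $H=(P_K(v),\Rec_K(b))$. We call its first component the tag.
\item Output $x=((H,y_1),\dots,(H,y_n))$.
\end{itemize}
\end{description}
Each feature has $O(w)$ bits, which is item 1 of Theorem~\ref{thm:main}.

\subsection{A small classifier for one target metric}

Let the learner know $T$. If $T$ is not of the form $T_{v'}$, it is never the decoy. The model then specifies $\Read_T$, and the classifier outputs $\Read_T(y_T)=b$.

If $T=T_{v'}$, the model is $(v',P_K(v'))$. The classifier takes the tag $u$ from a feature in $F\subseteq T$ and outputs
\[
\Read_T(y_T)\oplus1_{u=P_K(v')}=b\oplus1_{v=v'}\oplus1_{P_K(v)=P_K(v')}=b.
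\]
In both cases the model has $O(w+\log n)$ bits, and the classifier inspects only features in $T$. It is therefore perfectly robust in $\Delta_T$. This is item 2.

\subsection{A large classifier for all metrics}\label{sec:large}

The model is $K$. In any metric of the class, at least $t>n/2$ features are unchanged, so a strict majority of the features contain the true header. The classifier takes the record from this header and removes the mask $e(K,s)$ to obtain $b$. This is item 3.

\subsection{Impossibility of robust learning for a random metric}

The adversary $\A$ chooses $v'\in\bin^{2w}$ uniformly and takes $\Delta_{T_{v'}}$ as its metric. It then applies the map $\A_{v'}$, which replaces $y$ by $\Flip_{T_{v'}}(y)$ and keeps all headers. This perturbation is always permitted and takes time polynomial in $n$. The following is item 4, in the two-sided form used in~\cite{DGBM20} to rule out weakly robust learning.

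\begin{theorem}\label{thm:mainformal}
For every classifier $\C$, all but a $2^{-\lambda}$ fraction of the keys $K$ have the following property. For every model $h$ of at most $N-9w$ bits and both $b\in\bin$,
\begin{equation}\label{eq:fool}
\big|\Pr[\C_h(\A(\Samp_K(1-b)))=b]-\Pr[\C_h(\Samp_K(b))=b]\big|\le2^{-\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
We first show that, for any random key $K$ of min-entropy at least $8w$,
\begin{equation}\label{eq:close}
\A(\Samp_K(1-b))\approx_{13\epsilon}\Samp_K(b).
\end{equation}
Both distributions here include the randomness of $K$.

Let $u=P_K(v)$. For every fixed key, $v\mapsto(u^L,v^R)$ is a bijection. Hence $K,z,v^R,u^L,s$ are mutually independent, and the last four are uniform. Consider
\[
\big(z,\ f_K(z),\ \ v^R,\ E_1,\ \ u^L,\ E_2,\ \ s,\ E_3\big),
\]
where $E_1=\Ext(K,v^R)$, $E_2=\Ext(K,u^L)$ and $E_3=e(K,s)$. We apply Lemma~\ref{lem:leak} three times.
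\begin{itemize}
\item Replace $E_3$ by a uniform bit, using $R=(z,v^R,u^L)$ and $Z=(f_K(z),E_1,E_2)$.
\item Replace $E_2$ by a uniform string, using $R=(z,v^R)$ and $Z=(f_K(z),E_1)$.
\item Replace $E_1$ by a uniform string, using $R=z$ and $Z=f_K(z)$.
\end{itemize}
In each step $Z$ has at most $3w$ bits, and the entries to the right of the replaced one are already independent and uniform. The total distance is at most $6\epsilon$.

We have $v^L=u^L\oplus E_1$ and $u^R=v^R\oplus E_2$, and the masked class is $c=b\oplus E_3$. After the replacements, $(v,u,s,c)$ is therefore uniform and independent of $(z,f_K(z))$. It follows that $\Samp_K(b)\approx_{6\epsilon}\mathcal I_b$, where the ideal distribution $\mathcal I_b$ has two independent parts: a header whose distribution does not depend on $b$, and $\Share(b,T_v)$ for uniform $v$.

Apply $\A$ to $\mathcal I_{1-b}$. For every fixed pair $v\ne v'$, the new shares are distributed as $\Share(b,T_{v'})$, independently of the header. Since $v'$ is uniform and $\Pr[v=v']=2^{-2w}\le\epsilon$, we get $\A(\mathcal I_{1-b})\approx_\epsilon\mathcal I_b$. The triangle inequality gives~\eqref{eq:close}.

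Now fix $h$ and $b$, and let $g(K)$ be the difference inside the absolute value in~\eqref{eq:fool}. Suppose that $g(K)>2^{-\lambda}$ for at least $2^{8w}$ keys. A uniform key among these has min-entropy at least $8w$, so \eqref{eq:close} gives $\mathbb E[g(K)]\le13\epsilon<2^{-\lambda}$, a contradiction. The same holds for $-g$. There are fewer than $2^{N-9w+1}$ models, two classes and two signs. Hence at most
\[
4\cdot2^{N-9w+1}\cdot2^{8w}=2^{N-w+3}\le2^{N-\lambda}
\]
keys violate~\eqref{eq:fool} for some $h$ and $b$.
\end{proof}

The adversary need not change its metric between instances. For $K$ and $h$ as in the theorem, averaging gives a fixed $v'$ such that $\A_{v'}$ fools $\C_h$ up to error $2^{-\lambda}$. For an accurate classifier, almost any $v'$ works. Let $\xi=1-\acc_K(\C_h)+2^{-\lambda}$. By Markov's inequality, $\fool_K(\C_h,\A_{v'})\ge1-\sqrt\xi$ for all but a $\sqrt\xi$ fraction of the $v'$.

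\section{The Optimal Gap}

\subsection{An upper bound for every problem}

\begin{proposition}\label{prop:upper}
Suppose each of $m$ metrics has a perfectly robust classifier with a model of at most $\ell$ bits. Then there is a classifier with a model of $m(\ell+1)$ bits that has accuracy $1$ and never outputs the wrong class on a perturbation permitted by any of these metrics.
\end{proposition}

\begin{proof}
Store all models, each encoded in $\ell+1$ bits. Output the common answer if the $m$ classifiers agree, and $\bot$ otherwise. All of them are correct on a clean sample, and at least one is correct on a permitted perturbation.
\end{proof}

If rejection is not allowed, replacing $\bot$ by a random bit keeps the accuracy at $1$ and the fooling probability at most $1/2$.

\subsection{Definition of the Learning Task}

Let $\T$ be a family of $m\ge1$ distinct $t$-sets, and let $\gamma\in(0,1)$. The key is $K=(K_T)_{T\in\T}$ with $K_T\in\bin^\ell$. Set
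\[
N=m\ell,\qquad \Lambda=\lceil64/\gamma^4\rceil,\qquad \epsilon=\frac{2^{-\lambda}\gamma}{48\Lambda},\qquad \beta=(\Lambda+6)w,
\]
and assume $\ell\ge4\beta/\gamma$. Since $m\le2^n$, we have $w=O(n+\lambda+\log(\ell/\gamma))$. The assumption therefore holds once $\ell$ exceeds a fixed polynomial in $n$, $\lambda$ and $1/\gamma$.

As $2^w>m$, we can fix an injection $\iota:\T\to\F_{2^w}$. Define
\[
\Tag_T(s,a)=\Ext(K_T,s)+a\cdot\iota(T)\qquad\text{for }s,a\in\F_{2^w}.
\]
We use the sharing of Lemma~\ref{lem:full}.

\begin{description}
\item[Sampler $\Samp_K(b)$:]\hfill
\begin{enumerate}
\item Independently for each slot $j\in[\Lambda]$, choose $s_j,a_j$ uniformly. With probability $\gamma/4$, choose $D_j\in\T$ uniformly and set $u_j=\Tag_{D_j}(s_j,a_j)$. Otherwise the slot is \emph{blank}: set $D_j=\emptyset$ and choose $u_j$ uniformly.
\item For every slot with $u_j=\Tag_T(s_j,a_j)$ for some $T\in\T\setminus\{D_j\}$, reset $D_j=\emptyset$. Replace its $u_j$ by the first string that differs from all $m$ values $\Tag_T(s_j,a_j)$.
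\item Choose bits $b_1,\dots,b_\Lambda$ uniformly subject to $\bigoplus_jb_j=b$, and draw $y^j\gets\Share(b_j,D_j)$ for each $j$.
\item Let $H=((s_j,a_j,u_j)_{j\in[\Lambda]},\Rec_K(b))$. Feature $i$ is $(H,y^1_i,\dots,y^\Lambda_i)$.
\end{enumerate}
\end{description}
Samples have $O(\Lambda n(n^2+w))$ bits, which is item 1 of Theorem~\ref{thm:opt}.

Call a sample \emph{raw} if it is generated without step 2. For every fixed key, a given $T\ne D_j$ triggers step 2 in slot $j$ with probability $2^{-w}$. In a blank slot this is because $u_j$ is uniform. In any other slot it is because $a_j(\iota(T)-\iota(D_j))$ is uniform. So, for every key, real and raw samples are within distance
\begin{equation}\label{eq:raw}
\Lambda m2^{-w}\le\Lambda\epsilon\le\gamma/48.
\end{equation}

\subsection{The small and the large classifier}

After step 2, for every $T\in\T$, we have $u_j=\Tag_T(s_j,a_j)$ if and only if $D_j=T$. For a known metric $\Delta_T$, the model is $(T,K_T)$, which has $\ell+n$ bits. Using only features in $T$, the classifier outputs
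\[
\bigoplus_{j=1}^\Lambda\Big(\Read_T(y^j_T)\oplus1_{u_j=\Tag_T(s_j,a_j)}\Big)=\bigoplus_{j=1}^\Lambda b_j=b.
\]
The large classifier of Appendix~\ref{sec:large} works without change and uses $m\ell$ bits. This proves items 2 and 3.

\subsection{Impossibility below one model per metric}

For $T\in\T$, the adversary $\A_T$ chooses a uniform slot $j$ and replaces $y^j$ by $\Flip_T(y^j)$. This is always permitted in $\Delta_T$.

\begin{theorem}\label{thm:optformal}
For every classifier $\C$, all but a $2^{-\lambda}$ fraction of the keys $K$ have the following property. For every model $h$ of at most $(1-\gamma)m\ell$ bits,
\begin{equation}\label{eq:opt}
\max_{T\in\T}\fool_K(\C_h,\A_T)\ge\acc_K(\C_h)-3\gamma/4.
\end{equation}
Moreover, $M=O((\lambda+\log m)/\gamma^2)$ labeled samples and $mM$ queries to $\C_h$ suffice to find, with probability at least $1-2^{-\lambda}$, a set $T$ such that $\A_T$ fools $\C_h$ up to error $\gamma$.
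\end{theorem}

\begin{proof}
Fix $h$, and let $B$ be the set of keys violating~\eqref{eq:opt}. Suppose that $|B|\ge2^{\gamma N/2}$. Take $B'\subseteq B$ and $U\subseteq\T$ from Lemma~\ref{lem:dense}. Since $\beta\le\gamma\ell/4$, we have $|U|\ge\gamma m/4$.

Fix $b$. In the following hybrids, $K\in B'$, $T\in U$ and $j\in[\Lambda]$ are independent and uniform. For every fixed $T\in U$, the key $K_T$ has min-entropy at least $\beta$, and hence so does $K$.
\begin{itemize}
\item $\Hyb_0$: Draw a raw sample of class $b$ and apply $\Flip_T$ to slot $j$.
\item $\Hyb_1$: As $\Hyb_0$, but slot $j$ is drawn as a blank slot.
\item $\Hyb_2$: As $\Hyb_1$, but the record is $\Rec_K(1-b)$.
\item $\Hyb_3$: As $\Hyb_2$, but $u_j=\Tag_T(s_j,a_j)$.
\item $\Hyb_4$: Draw a raw sample of class $1-b$.
\end{itemize}
Slot $j$ is blank with probability $1-\gamma/4$, so $\Hyb_0\approx_{\gamma/4}\Hyb_1$.

For the next two steps, fix $T$ and $j$. Apart from the mask $e(K,s)$, the output of $\Hyb_1$ depends on $K$ only through $Z=(f_K(z),(u_i)_{i\ne j})$, which has $\Lambda w$ bits. Apply Lemma~\ref{lem:leak} with $X=K$, and with $R$ consisting of all coins of the sampler except $s$. This gives $\Hyb_1\approx_{4\epsilon}\Hyb_2$. Now append $e(K,s)$ to $Z$ and apply the lemma with $X=K_T$ and seed $s_j$, where $R$ consists of all coins except $s_j$ and $u_j$. Since $\beta\ge5w+\Lambda w+1$, this gives $\Hyb_2\approx_{2\epsilon}\Hyb_3$.

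For the last step, fix $K$. By the flipping property, slot $j$ of $\Hyb_3$ holds a fresh sharing $\Share(1-b_j,T)$. With $b_j$ negated, the slot bits are uniform subject to having parity $1-b$. Thus, for fixed $T$ and $j$, the hybrid $\Hyb_3$ is exactly a raw sample of class $1-b$ conditioned on $D_j=T$. Each such event has probability $\gamma/(4m)$. Averaging over $T\in U$ and $j$, we see that $\Hyb_3$ arises from $\Hyb_4$ by reweighting the sampler's coins with the density $Q/\mu$, where
\[
Q=|\{i\in[\Lambda]:D_i\in U\}|,\qquad \mu=\mathbb E[Q]=\frac{\Lambda\gamma|U|}{4m}\ge\frac4{\gamma^2}.
\]
In $\Hyb_4$ the variable $Q$ is binomial, so its variance is at most $\mu$. The distance between $\Hyb_3$ and $\Hyb_4$ is therefore at most
\[
\frac{\mathbb E|Q-\mu|}{2\mu}\le\frac1{2\sqrt\mu}\le\frac\gamma4.
\]

Using~\eqref{eq:raw} at both ends, the distributions $\A_T(\Samp_K(b))$ and $\Samp_K(1-b)$, for random $K\in B'$ and $T\in U$, are within distance $\gamma/2+6\epsilon+\gamma/24\le2\gamma/3$. This holds for both $b$, so
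\[
\mathbb E_{K\in B',\,T\in U}\big[\fool_K(\C_h,\A_T)-\acc_K(\C_h)\big]\ge-2\gamma/3.
\]
But every term is less than $-3\gamma/4$, because $B'\subseteq B$. This contradiction shows that $|B|<2^{\gamma N/2}$.

There are fewer than $2^{(1-\gamma)N+1}$ models. The fraction of keys violating~\eqref{eq:opt} for some model is thus at most $2^{1-\gamma N/2}\le2^{1-2\beta}\le2^{-\lambda}$.

Finally, by Hoeffding's inequality and a union bound, $M$ samples suffice to estimate all $m$ values $\fool_K(\C_h,\A_T)$ within $\gamma/8$, except with probability $2^{-\lambda}$. The set with the largest estimate is within $\gamma/4$ of the maximum in~\eqref{eq:opt}.
\end{proof}

This completes the proof of Theorem~\ref{thm:opt}. The gap is at least $(1-\gamma)m\ell/(\ell+n)$. As $\gamma\to0$ and $\ell/n\to\infty$, this is $(1-o(1))m$ and matches Proposition~\ref{prop:upper}.

\section{Disclosing the Metric at Test Time}\label{app:disclosed}

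Suppose now that the classifier also receives the attacker's metric. It was observed in~\cite{DGBM20} that the classifier can then postpone training. The Occam argument~\cite{BEHW87} bounds the cost of doing so.

\begin{proposition}
Suppose samples have $d$ bits, and each of $m$ metrics has a perfectly robust classifier with a model of at most $\ell$ bits. Let $\delta\in(0,1)$. With probability at least $1-2^{-\lambda}$, an unbounded classifier that is told the metric achieves robust error at most $\delta$ in all $m$ metrics, using a model of $(d+1)\lceil(\ell+\log m+\lambda+1)/\delta\rceil$ bits.
\end{proposition}

\begin{proof}
Store $M=\lceil(\ell+\log m+\lambda+1)/\delta\rceil$ labeled samples. Given a metric, search for a model of at most $\ell$ bits with which the classifier for that metric is always correct on all permitted perturbations of these samples. One exists by assumption. A model with robust error above $\delta$ passes with probability at most $(1-\delta)^M\le2^{-\delta M}$. A union bound over fewer than $m2^{\ell+1}$ pairs of a metric and a model finishes the proof.
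\end{proof}

A linear gap does persist, for all $n/2<t<n$ and without assumptions. We use the design of~\cite{DGBM20}, with extractors in place of encryption. Let $K=(K_1,\dots,K_n)\in(\bin^\ell)^n$. Set $N=n\ell$, $\epsilon=2^{-\lambda}/(4n)$ and $\beta=6w+n$, and assume $\ell\ge\beta$. Feature $i$ of a sample of class $b$ is
\[
(s_i,\ b\oplus e(K_i,s_i),\ z,\ f_K(z)),
\]
where $s_1,\dots,s_n,z$ are independent and uniform. One key and its index give perfect robustness in a known metric. All $n$ keys give it in every metric, by majority. If the metric is disclosed at test time, the first $n-t+1$ keys suffice, because every $t$-set contains one of their indices. This last bound is tight up to lower-order terms. Let $\A_T$ negate the masked bits outside $T$.

\begin{proposition}
For every classifier $\C_h(T,x)$, all but a $2^{-\lambda}$ fraction of the keys have the following property. For every model $h$ of at most $(n-t+1)\ell-\beta n-\lambda-1$ bits, there is a $t$-set $T$ such that $\A_T$ fools $\C_h(T,\cdot)$ up to error $2^{-\lambda}$.
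\end{proposition}

\begin{proof}
Fix $h$, and let $B$ be the set of keys for which no such $T$ exists. Suppose that $\log|B|>(t-1)\ell+\beta n$. Lemma~\ref{lem:dense} gives $B'$ and $U$ with $|U|\ge t$. Fix a $t$-set $T\subseteq U$ and let $K$ be uniform on $B'$.

The distributions $\A_T(\Samp_K(b))$ and $\Samp_K(1-b)$ differ only by negating the masked bits in $T$. Negate them one at a time. For bit $i$, apply Lemma~\ref{lem:leak} with $X=K_i$, with $R$ consisting of $z$ and the other seeds, and with $Z$ consisting of $f_K(z)$ and the other $n-1$ masks. The total distance is at most $4t\epsilon\le2^{-\lambda}$. So, on average over $B'$, the fooling probability is at least the accuracy minus $2^{-\lambda}$. This contradicts $B'\subseteq B$.

Hence $|B|\le2^{(t-1)\ell+\beta n}$. Summing over fewer than $2^{(n-t+1)\ell-\beta n-\lambda}$ models leaves at most $2^{N-\lambda}$ exceptional keys.
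\end{proof}

\end{document}
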